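# On angles between convex sets and Coxeter gluing

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Reshetnyak's theorem, two copies of a Hadamard space glued along a closed convex set form a Hadamard space. We take finitely many nonempty closed convex sets $C_s$, indexed by the generators of a Coxeter group $W$, and glue along them one copy of the space for each element of $W$. We prove that the result is a Hadamard space if and only if $C_s$ and $C_t$ meet at an angle of at least $\pi/m_{st}$ whenever $s\ne t$ and $st$ has finite order $m_{st}$. The angle is defined by a linear regularity inequality. It is the Friedrichs angle for subspaces, and the Dixmier angle for cones that meet only at the origin. No condition on three or more sets is needed.

Under this angle condition, the itinerary of every billiard trajectory is a reduced word in $W$. If $W$ is finite, then a trajectory has at most as many bounces as $W$ has reflections, and at most $|W|$ trajectories join two given points. Both bounds are attained. We also obtain a new proof of Moussong's theorem that Coxeter groups are CAT(0) groups.

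## 1. Introduction

Our standing assumption is that

$$\boxed{X\text{ is a Hadamard space, that is, a complete CAT(0) space,}}$$

with metric $d$. The motivating example is a real Hilbert space $\mathcal H$.

The *Dixmier angle* between closed convex cones $K_1,K_2\subseteq\mathcal H$ has cosine
$$c_0(K_1,K_2):=\sup\{\langle x,y\rangle\mid x\in K_1,\ y\in K_2,\ \|x\|\le1,\ \|y\|\le1\}.$$
Their *Friedrichs angle*, as defined by Deutsch and Hundal [12], is obtained by first intersecting both cones with the polar cone $(K_1\cap K_2)^\ominus$. For subspaces these angles obey a duality theory due to Hundal, to Krein, Krasnoselskii and Milman, and to Solmon; see [11]. Bauschke, Ouyang and Wang [5] showed that only part of this theory survives for cones. This leaves one asking what an angle between nonlinear convex sets does determine. We give an answer for the following angle, which measures linear regularity (see [3, 16]).

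**Definition 1.1 (angle between convex sets).** Let $C,D\subseteq X$ be nonempty, closed and convex. If $C\cap D=\varnothing$, set $\theta(C,D):=0$. Otherwise, $\theta(C,D)$ is the largest $\theta\in[0,\pi/2]$ such that
$$(\forall x\in C\cup D)\qquad \sin\theta\cdot d_{C\cap D}(x)\le\max\{d_C(x),d_D(x)\}.$$

For a closed convex cone $K$, we have $d_K(x)^2=\|x\|^2-\|P_Kx\|^2$. It follows that $\theta$ is the Friedrichs angle for two closed subspaces, and the Dixmier angle for two cones with intersection $\{0\}$.

Now let $W$ be a Coxeter group with a finite generating set $S$ and relations $s^2=(st)^{m_{st}}=1$, where $m_{st}\in\{2,3,\dots,\infty\}$ for $s\neq t$. Let $(C_s)_{s\in S}$ be nonempty closed convex subsets of $X$.

**Definition 1.2 (glued space).** For $(u,x),(v,y)\in W\times X$, set
$$d\big((u,x),(v,y)\big):=\inf\sum_{k=0}^{n}d(p_k,p_{k+1}).\tag{1.1}$$
Here $p_0=x$ and $p_{n+1}=y$, and the infimum is over all words with $s_1\cdots s_n=u^{-1}v$ and all $p_k\in C_{s_k}$. Identifying points at distance zero gives a metric space $\mathcal U$, whose points we write as $[u,x]$. The group $W$ acts isometrically by $w[u,x]:=[wu,x]$.

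Thus $\mathcal U$ consists of one copy of $X$, or *chamber*, for each $u\in W$, and the chambers $u$ and $us$ are glued along $C_s$. This is the basic construction of Tits and Vinberg [10, Chapter 5]. Two classical results concern spaces of this kind.

**Fact 1.1 (Reshetnyak)** (see [7, Theorem II.11.1]). *Let $\kappa\le0$. Two CAT($\kappa$) spaces glued along isometric complete convex subsets form a CAT($\kappa$) space.*

**Fact 1.2 (Moussong)** (see [17] and [10, Chapter 12]). *The group $W$ acts properly and cocompactly by isometries on a Hadamard space.*

Fact 1.1 handles gluing patterns without cycles. Burago, Ferleger and Kononenko [8] applied it to a chain of copies, chosen separately for each trajectory, to bound the number of collisions in nondegenerate semi-dispersing billiards. Their bound is exponential in the number of walls. When the pattern has cycles, the standard tools are Gromov's link condition and the theory of complexes of groups [7, Chapters II.5 and II.12]. These require a curvature condition wherever any number of the sets meet.

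*The aim of this paper is to show that pairs of sets suffice: $\mathcal U$ is a Hadamard space if and only if $\theta(C_s,C_t)\ge\pi/m_{st}$ whenever $m_{st}<\infty$.* No smoothness, polyhedrality or local compactness is assumed. To our knowledge, the criterion is new even for convex cones in $\mathbb R^n$. When it holds, a single Hadamard space unfolds all billiard trajectories at once.

The idea of comparing pairwise Friedrichs angles with a Coxeter matrix appears, for subspaces and with a different purpose, in Kassabov's work [15]. Other precursors are named where they are used.

Section 2 lists known facts. Section 3 contains the main result, Theorem 3.1, and its consequences. Section 4 shows what cannot be improved.

We write $d_C$ and $P_C$ for the distance function and the projector of $C$, and $[x,y]$ for the geodesic segment between $x,y\in X$. The dual cone is $K^\oplus:=-K^\ominus$. Word length in $W$ is denoted by $\ell$, and $W_J$ is the subgroup generated by $J\subseteq S$. A *reflection* is a conjugate of a generator.

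## 2. Auxiliary results

**Fact 2.1** (see [2, Chapters 1 and 2] and [7, Chapters II.1 and II.2]). *The following hold in a Hadamard space.*

1. *If $z\in[x,x']$ and $d(x,z)=\lambda d(x,x')$, then for every $y$,*
$$d(y,z)^2\le(1-\lambda)d(y,x)^2+\lambda d(y,x')^2-\lambda(1-\lambda)d(x,x')^2.$$
2. *If $C$ is closed and convex and $z\in C$, then $d_C(x)^2+d(P_Cx,z)^2\le d(x,z)^2$.*
3. *$d(x,y')^2+d(x',y)^2\le d(x,y)^2+d(x',y')^2+2d(x,x')d(y,y')$.*
4. *A continuous convex function with bounded sublevel sets has a minimizer. A finite sum of squared distances to points has exactly one.*
5. *Geodesics are unique, and every local geodesic is a geodesic.*

**Fact 2.2 (majorization)** [18]. *For every closed rectifiable curve in a Hadamard space, there is a nonexpansive map from a compact convex planar set, possibly degenerate, that takes its boundary onto the curve and preserves arc length there.*

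**Fact 2.3 (discrete Wirtinger inequality)** [13]. *Let $m\ge2$, and let $(z_k)_{k\in\mathbb Z/m}$ be points of $\mathbb R^2$ with sum zero. Then $4\sin^2(\pi/m)\sum\|z_k\|^2\le\sum\|z_{k+1}-z_k\|^2$.*

A *gallery* is a sequence $u_0,\dots,u_n$ in $W$ with $u_k=u_{k-1}s_k$ and $s_k\in S$. Its *letters* are the $s_k$, and its *walls* are the reflections $t_k:=u_ku_{k-1}^{-1}$.

**Fact 2.4** (see [6, Chapters 1, 2 and 4] and [10, Chapters 4 and 6]).

1. *Every word contains a reduced subword with the same product. Reduced words for elements of $W_J$ have all their letters in $J$.*
2. *An alternating word in $s,t$ is reduced if and only if it has at most $m_{st}$ letters. If it has fewer, it is the only reduced word for its product.*
3. *The word of a gallery is reduced if and only if its walls are distinct. If $u_n=u_0$, then every wall occurs an even number of times. If $u_n=ru_0$ for a reflection $r$, then $r$ is one of the walls.*
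4. *$W$ acts linearly on a space with basis $(\alpha_s)_{s\in S}$. For each reflection $r$, the range of $r-\mathrm{Id}$ is a line, which is $\mathbb R\alpha_s$ when $r=s$. The coordinates of $w\alpha_s$ are all nonnegative if $\ell(ws)>\ell(w)$, and all nonpositive otherwise.*
5. *$W_J$ is finite if and only if $(-\cos(\pi/m_{st}))_{s,t\in J}$ is positive definite, where $m_{ss}=1$. If $W$ is finite, then the maximum of $\ell$ equals the number of reflections.*

**Lemma 2.1.** *If $\operatorname{ran}(w-\mathrm{Id})\subseteq\operatorname{span}\{\alpha_s\mid s\in J\}$, then $w\in W_J$.*

*Proof.* The elements with this property form a subgroup containing $W_J$. We may therefore assume that $w$ is shortest in $wW_J$, so that $\ell(ws)>\ell(w)$ for $s\in J$. For $s\notin J$, the $\alpha_s$-coordinate of $w\alpha_s$ is $1$, so again $\ell(ws)>\ell(w)$. Hence $w=1$. ∎

## 3. Positive results

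We start with three lemmas about two sets. The first is a nonlinear counterpart of Hundal's Lemma [11, Lemma 14]. For subspaces, it is inequality (4) of Bauschke, Khan and Moursi [4].

**Lemma 3.1 (the angle contracts gaps).** *Let $C,D\subseteq X$ be closed and convex with $\theta:=\theta(C,D)>0$. Then*
$$(\forall q\in D)\qquad d_D(P_Cq)\le\cos\theta\cdot d_C(q).$$

*Proof.* Set $p:=P_Cq$ and $z:=P_{C\cap D}\,p$, and let $0<\lambda<\sin^2\theta$. By Fact 2.1(2), $d(q,z)^2\ge d_C(q)^2+d(p,z)^2$. Since $[q,z]\subseteq D$, Fact 2.1(1) gives
$$d_D(p)^2\le(1-\lambda)^2d_C(q)^2+\lambda^2d(p,z)^2\le(1-\lambda)^2d_C(q)^2+\lambda\, d_D(p)^2.$$
Thus $d_D(p)^2\le(1-\lambda)d_C(q)^2$. Let $\lambda\uparrow\sin^2\theta$. ∎

The next lemma says that a long enough shortest zigzag passes through the intersection. A Euclidean version, for sets with wide corners, underlies the treatment of billiards in [1].

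**Lemma 3.2 (zigzags).** *Let $m\ge2$ be an integer and set $c:=\cos(\pi/m)$. Let $C,D\subseteq X$ be nonempty, closed and convex, and suppose that*
$$(\forall q\in D)\ \ d_D(P_Cq)\le c\,d_C(q),\qquad(\forall q\in C)\ \ d_C(P_Dq)\le c\,d_D(q).$$
*Set $D_k:=C$ for even $k$ and $D_k:=D$ for odd $k$. Suppose that $p_k\in D_k$, $0\le k\le m$, minimize $\sum_{k=1}^m d(p_{k-1},p_k)$ among such chains with the same endpoints. Then some $p_k$ lies in $C\cap D$.*

*Proof.* Suppose not. Then the numbers $l_k:=d(p_{k-1},p_k)$ and $e_k:=d_{D_{k+1}}(p_k)$ are positive.

Fix $k\in\{1,\dots,m-1\}$. Put $e:=e_k$ and $y:=P_{D_{k+1}}p_k$, so that $d_{D_k}(y)\le ce$. Let $q,q'$ be the points $p_{k-1},p_{k+1}$ in either order, at distances $l,l'$ from $p_k$. Take $x\in[p_k,q]$ with $\varepsilon:=d(p_k,x)>0$. Fact 2.1(2) gives
$$d(y,q)^2\le l^2-e^2,\qquad d(y,q')^2\le l'^2-e^2.\tag{3.1}$$
By Fact 2.1(1), it follows that
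$$d(y,x)^2\le e^2+\varepsilon^2-2\varepsilon e^2/l.\tag{3.2}$$

Glue a second copy of $X$ to $X$ along $D_k$, and mark its points with a bar. By Fact 1.1, the result is a Hadamard space. Applying Fact 2.1(3) to $x,\bar x,y,\bar y$ yields
$$d(y,\bar x)^2\le d(y,x)^2+4d_{D_k}(x)\,d_{D_k}(y)\le d(y,x)^2+4ce\,d_{D_k}(x).\tag{3.3}$$
By minimality of the chain, $p_k$ lies on the geodesic from $\bar q$ to $q'$, and hence on the geodesic from $\bar x$ to $q'$. Therefore
$$(\varepsilon+l')e^2\le l'd(y,\bar x)^2+\varepsilon\, d(y,q')^2-\varepsilon l'(\varepsilon+l').$$
Substituting (3.1)–(3.3) and simplifying, we obtain
$$\frac{e_k}{l_k}+\frac{e_k}{l_{k+1}}\le2c\,\frac{d_{D_k}(x)}{d(p_k,x)}.\tag{3.4}$$

Let $a_k$ be the infimum of $d_{D_k}(x)/d(p_k,x)$ over all $x\ne p_k$ in $[p_{k-1},p_k]\cup[p_k,p_{k+1}]$. Also set $a_0:=e_1/l_1>0$ and $a_m:=e_{m-1}/l_m>0$. Testing the infima at neighbouring vertices shows that $a_{k-1}\le e_k/l_k$ and $a_{k+1}\le e_k/l_{k+1}$. Hence (3.4) implies
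$$a_{k-1}+a_{k+1}-2c\,a_k\le0\qquad(1\le k\le m-1).$$
Multiply by $\sin(k\pi/m)$ and add. The interior terms cancel, leaving $\sin(\pi/m)(a_0+a_m)\le0$, a contradiction. ∎

The third lemma transfers Wirtinger's inequality from the plane by majorization, an idea found in Gromov [14]. Note that if $s$ is an isometry with $s^2=\mathrm{Id}$, then $P_{\operatorname{Fix}s}\,x$ is the midpoint of $x$ and $sx$.

**Lemma 3.3 (dihedral actions).** *Let $s,t$ be isometries of a Hadamard space with $s^2=t^2=(st)^m=\mathrm{Id}$, where $m\ge2$. Then $\theta(\operatorname{Fix}s,\operatorname{Fix}t)\ge\pi/m$.*

*Proof.* Let $p\in\operatorname{Fix}s$, and set $e:=d_{\operatorname{Fix}t}(p)$ and $\rho:=ts$. The closed polygon with vertices $\rho^kp$, $k\in\mathbb Z/m$, has all sides of length $2e$. Put $F:=\sum_kd(\cdot,\rho^kp)^2$.

Majorize the polygon by Fact 2.2, and evaluate $F$ at the image of the centroid of the planar vertices. Fact 2.3 gives $\min F\le me^2/\sin^2(\pi/m)$.

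The function $F$ is invariant under $\rho$ and $s$, so its unique minimizer $z$ is fixed by $s$ and $t$. Thus $F(z)=m\,d(z,p)^2$, and $\sin(\pi/m)\,d(z,p)\le e$. The case $p\in\operatorname{Fix}t$ is symmetric. ∎

We now turn to $\mathcal U$. By Fact 2.4(1) and the triangle inequality, only reduced words matter in (1.1). There are finitely many of them, and Fact 2.1(4), applied in a product of the sets $C_s$, shows that the infimum is attained. In particular, each chamber is an isometric copy of $X$, and
$$d([u,x],[us,y])=\min_{p\in C_s}\big(d(x,p)+d(p,y)\big).\tag{3.5}$$

A *path* consists of a gallery $u_0,\dots,u_n$ and polygonal curves $\gamma_0,\dots,\gamma_n$ in $X$, possibly constant, such that $\gamma_{k-1}$ ends and $\gamma_k$ begins at a *breakpoint* $p_k\in C_{s_k}$. Its *trace* is the curve in $\mathcal U$ obtained by drawing $\gamma_k$ in the chamber $u_k$. A path is *straight* if its word is reduced and its trace is a geodesic. As just noted, any two elements of $W\times X$ are joined by a straight path.

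A *loop* is a path that closes up in $W\times X$. It has an even number of letters, and we index it cyclically.

**Lemma 3.4.** *The space $\mathcal U$ is complete.*

*Proof.* It suffices to treat a sequence $[u_j,x_j]$ whose consecutive distances are summable. Join consecutive terms by straight paths. The resulting curve in $X$ has finite length, so it converges to some $x$.

If a letter $s$ occurs infinitely often, then $x\in C_s$. Since $S$ is finite, all letters from some stage on have this property. Hence $[u_j,x]$ is eventually constant. Its distance from $[u_j,x_j]$ is $d(x_j,x)$, which tends to $0$. ∎

Fix $\kappa\le0$. We call a closed curve in $\mathcal U$, parametrized by arc length, *thin* if it equals $f\circ\tilde\gamma$, where $\tilde\gamma$ is a closed $1$-Lipschitz curve in a CAT($\kappa$) space $Y$ and $f\colon Y\to\mathcal U$ is nonexpansive. Each geodesic subarc of a thin curve lifts to a geodesic of $Y$. A loop is *thin* if its trace is.

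**Lemma 3.5 (thin curves).**

1. *If two geodesics with the same endpoints form a thin curve, then they coincide.*
2. *A thin geodesic triangle satisfies the CAT($\kappa$) comparison inequality.*
3. *If a geodesic chord cuts a closed curve into two thin closed curves, then that curve is thin.*

*Proof.* For (1) and (2), lift the sides to geodesics of $Y$, use the corresponding property of $Y$, and apply $f$. For (3), the chord lifts to a geodesic segment in each of the two spaces. Glue the spaces along these segments by Fact 1.1. The two maps agree there, so together they define a nonexpansive map on the glued space. ∎

Here is the main result.

**Theorem 3.1 (Coxeter gluing).** *Let $X$ be a Hadamard space, let $(W,S)$ be a Coxeter system with $S$ finite, and let $(C_s)_{s\in S}$ be nonempty closed convex subsets of $X$. The following are equivalent.*

- **(i)** *$\theta(C_s,C_t)\ge\pi/m_{st}$ whenever $s\ne t$ and $m_{st}<\infty$.*
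- **(ii)** *$d_{C_t}(P_{C_s}q)\le\cos(\pi/m_{st})\,d_{C_s}(q)$ whenever $s\ne t$, $m_{st}<\infty$ and $q\in C_t$.*
- **(iii)** *$\mathcal U$ is a Hadamard space.*
- **(iv)** *$X$ embeds isometrically in a Hadamard space with an isometric action of $W$ such that $P_{C_s}x$ is the midpoint of $x$ and $sx$ for all $x\in X$ and $s\in S$.*

*If these conditions hold and $X$ is CAT($\kappa$) for some $\kappa<0$, then $\mathcal U$ is CAT($\kappa$).*

*Proof.* "(i)⇒(ii)": This is Lemma 3.1.

"(ii)⇒(iii)": Let $X$ be CAT($\kappa$) with $\kappa\le0$. We prove by induction on $N$ that every loop with $2N$ letters is thin. For $N=0$, take $Y=X$. Now let $N\ge1$, and let $\Gamma$ be a loop with chambers $u_k$, letters $s_k$, walls $t_k$ and breakpoints $p_k$, where $k\in\mathbb Z/2N$. Call a loop with $2N$ letters *taut* if any $N$ consecutive letters form a reduced word.

*Step 1: a loop that is not taut is thin.* Suppose that $\ell(u_k^{-1}u_{k+N})<N$. Join a point of the loop in the chamber $u_k$ to one in the chamber $u_{k+N}$ by a straight path. This cuts $\Gamma$ into two loops with fewer than $2N$ letters. Apply the induction hypothesis and Lemma 3.5(3).

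*Step 2: diameters and doubles.* Let $\Gamma$ be taut. By Fact 2.4(3), each wall occurs at least twice, while any $N$ consecutive walls are distinct. Hence
$$t_{k+N}=t_k\quad\text{for all }k.\tag{3.6}$$
Set $r:=t_1=t_{N+1}$. A *diameter* of $\Gamma$ is a straight path $\sigma$ from $(u_1,p_1)$ to $(u_N,p_{N+1})$. It has $N-1$ letters. Its mirror image $r\sigma$ runs from $(u_0,p_1)$ to $(u_{N+1},p_{N+1})$. We claim that
$$\text{if }r\text{ fixes the trace of some diameter pointwise, then }\Gamma\text{ is thin.}\tag{3.7}$$
Indeed, close one half of $\Gamma$ with $\sigma$ and the other half with $r\sigma$. Both resulting loops have $2N-2$ letters, so they are thin. Since $\sigma$ and $r\sigma$ have the same trace, Lemma 3.5(3) applies.

The paths $\sigma$ and $r\sigma$, joined by the letters $s_1$ and $s_{N+1}$, form a loop $\Gamma_\sigma$ with $2N$ letters, which we call the *double* of $\sigma$. By Lemma 3.5(1) and (3.7),
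$$\text{if }\Gamma_\sigma\text{ is thin for some diameter }\sigma,\text{ then }\Gamma\text{ is thin.}\tag{3.8}$$
These statements apply to every taut loop with $2N$ letters, and to every choice of starting index.

*Step 3: a taut loop that uses at most two generators is thin.* If $N=1$, then the diameter is the segment $[p_1,p_2]\subseteq C_{s_1}$ in the chamber $u_1$, and $r$ fixes it.

If $N\ge2$, then the letters alternate between two generators $s,t$. Since $(st)^N=1$ and the loop is taut, $N=m_{st}$. By Fact 2.4(2), a diameter has the word $s_2\cdots s_N$. Its endpoints and breakpoints therefore form a minimizing chain as in Lemma 3.2, so one of them, say $z$, lies in $C_s\cap C_t$.

Moving all its breakpoints to $z$ does not increase its length, and so gives another diameter. The new trace consists of $[p_1,z]\subseteq C_{s_1}$ in the chamber $u_1$ and $[z,p_{N+1}]\subseteq C_{s_{N+1}}$ in the chamber $u_N$. Since $ru_1=u_1s_1$ and $ru_N=u_Ns_{N+1}$, this trace is fixed by $r$. Apply (3.7).

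The two halves of a taut loop give reduced words for the same element. By Fact 2.4(1), Step 3 therefore covers all taut loops with $N\le2$. From now on, let $N\ge3$.

*Step 4: $\Gamma_\sigma$ is thin if $N$ is odd, or if the word of $\sigma$ is a palindrome.* By Step 1, we may assume that $\Gamma_\sigma$ is taut. Denote its chambers by $v_k$ and its letters by $a_k$, indexed so that $v_1,\dots,v_N$ are the chambers of $\sigma$. Then
$$v_{1-k}=rv_k,\qquad a_{2-k}=a_k.$$
Set
$$h:=\lceil N/2\rceil,\qquad w:=v_h^{-1}v_{h+N},\qquad a:=a_h,\qquad b:=a_{h+N}.$$
Every letter of $\Gamma_\sigma$ occurs in a reduced word for $w$. By Step 3, it suffices to show that $w\in W_J$ for some $J$ with $|J|\le2$.

Applying (3.6) to $\Gamma_\sigma$ gives $wbw^{-1}=a$. Also, $w$ has a reduced word ending in $b$. By Fact 2.4(4), $w\alpha_b=-\lambda\alpha_a$ for some $\lambda>0$. Hence
$$0\neq\lambda\alpha_a+\alpha_b\in\operatorname{ran}(w-\mathrm{Id}).\tag{3.9}$$

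If $N$ is odd, then $v_{h+N}=rv_h$, so $w$ is a reflection. The range in (3.9) is then a line, and Lemma 2.1 gives $w\in W_{\{a,b\}}$.

If $N$ is even, then $v_{h+N}=rv_{h+1}$, so $w=(v_h^{-1}rv_h)s$ with $s:=a_{h+1}\ne a$. Thus $\operatorname{ran}(w-\mathrm{Id})$ lies in a subspace of dimension at most two that contains $\alpha_s$. Since $a_2\cdots a_N$ is a palindrome, $b=a_{h+2}=a_h=a$. By (3.9), the subspace also contains $\alpha_a$. Lemma 2.1 gives $w\in W_{\{a,s\}}$.

*Step 5: $\Gamma_\sigma$ is always thin.* It remains to treat a taut $\Gamma_\sigma$ with $N=2h$. Its opposite positions $h+1$ and $h+1+N$ are mirror images of each other, so they have the same breakpoint $q$. With starting index $h+1$ and $v:=v_{h+1}$, a diameter of $\Gamma_\sigma$ is therefore a straight path from $(v,q)$ to $(rv,q)$. We construct one whose word is a palindrome.

Take any such path $\tau$. By Fact 2.4(3), $r$ is one of its walls, say the $j$th. The corresponding point of the trace is fixed by $r$. It is thus equidistant from $[v,q]$ and $[rv,q]$, so it is the midpoint.

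Keep either half of $\tau$ and complete it by its mirror image under $r$. This gives two paths from $(v,q)$ to $(rv,q)$ whose traces are geodesics. Their words are palindromes with $2j-1$ and $2(N-1-j)+1$ letters. These two numbers add up to $2(N-1)$, and each is at least $\ell(v^{-1}rv)=N-1$. Hence both words are reduced.

So $\Gamma_\sigma$ has a diameter whose word is a palindrome. The double of this diameter is thin by Step 4. By (3.8), applied to $\Gamma_\sigma$, the loop $\Gamma_\sigma$ is thin.

Step 5 and (3.8) show that $\Gamma$ is thin, which completes the induction.

Now take three points of $\mathcal U$, choose representatives, and join them by straight paths. These form a loop, so the resulting triangle satisfies the CAT($\kappa$) inequality by Lemma 3.5(2). Applied to degenerate triangles, this shows that every geodesic is the trace of a straight path. Hence $\mathcal U$ is CAT($\kappa$), and it is complete by Lemma 3.4. This also proves the last assertion of the theorem.

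"(iii)⇒(iv)": Embed $X$ as the chamber $1$ and use (3.5) with $y=x$.

"(iv)⇒(ii)": On $X$ we have $P_{\operatorname{Fix}s}=P_{C_s}$ and $d_{\operatorname{Fix}s}=d_{C_s}$. Apply Lemmas 3.3 and 3.1 in the larger space.

"(iii)⇒(i)": Let $m_{st}<\infty$, and let $\mathcal U'$ be the union of the chambers in $W_{\{s,t\}}$. By Fact 2.4(1), $\mathcal U'$ is convex and is isometric to the glued space of the pair $C_s,C_t$. It is therefore a Hadamard space, and $W_{\{s,t\}}$ acts on it.

A point $[u,z]\in\mathcal U'$ fixed by this group equals $[1,z]$, and (3.5) then gives $z\in C_s\cap C_t$. Also by (3.5), the distances from $[1,x]$ to $\operatorname{Fix}s$ and $\operatorname{Fix}t$ are $d_{C_s}(x)$ and $d_{C_t}(x)$. Now (i) follows from Lemma 3.3 in $\mathcal U'$. ∎

**Remark 3.1 (meaning for projection methods).** Condition (ii) says that each step of alternating projections between $C_s$ and $C_t$ multiplies the gap by at most $\cos(\pi/m_{st})$. In a Hilbert space, the reflector $2P_C-\mathrm{Id}$ is an isometric involution only when $C$ is affine. By (iv), these pairwise rates hold exactly when the space can be enlarged so that all the $P_{C_s}$ come from isometric involutions satisfying the relations of $W$.

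For cones, condition (i) can be checked with the dual–polar Dixmier angle studied in [5]. The next proposition is a form of the familiar dual description of transversality (compare [16]).

**Proposition 3.1.** *Let $K_1,K_2\subseteq\mathcal H$ be nonempty closed convex cones, and let $\varphi$ be the Dixmier angle between $K_1^\ominus$ and $K_2^\oplus$.*

1. *If $C,D$ are nonempty, closed and convex, with $C+K_1\subseteq C$ and $D+K_2\subseteq D$, then $\theta(C,D)\ge\varphi$.*
2. *$\inf_{a\in\mathcal H}\theta(K_1,K_2+a)=\varphi$.*

*Proof.* (1): Assume that $\varphi>0$. Let $p\in C$, and set $g:=P_Dp-p$ and $\rho:=\|g\|/\sin\varphi$. The set $A:=\{h\in K_1\mid\|h\|\le\rho\}-K_2$ is closed and convex.

If $g\notin A$, then some unit vector $n$ satisfies $\langle n,g\rangle>\sup\langle n,A\rangle$. This forces $n\in K_2^\oplus$. The supremum then equals $\rho\|P_{K_1}n\|=\rho\,d_{K_1^\ominus}(n)\ge\|g\|$, which is impossible.

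Hence $g=h-k$ with $h\in K_1$, $\|h\|\le\rho$ and $k\in K_2$. Then $p+h=P_Dp+k\in C\cap D$, so $\sin\varphi\cdot d_{C\cap D}(p)\le d_D(p)$. The case $p\in D$ is symmetric.

(2): If $K_2^\oplus=\{0\}$, then $\varphi=\pi/2$ and (1) suffices. Otherwise, let $n\in K_2^\oplus$ be a unit vector and set $D:=K_2+n$. Then $d_D(0)\le1$, while every $h\in K_1\cap D$ satisfies $1\le\langle n,h\rangle\le d_{K_1^\ominus}(n)\|h\|$. Thus $\sin\theta(K_1,D)\le d_{K_1^\ominus}(n)$. Take the infimum over $n$ and use (1). ∎

**Corollary 3.1 (cones and subspaces).** *Let $(K_s)_{s\in S}$ be nonempty closed convex cones in $\mathcal H$. Below, $s\ne t$ range over the pairs with $m_{st}<\infty$.*

1. *Suppose that $K_s\cap K_t=\{0\}$ for all these pairs. Then the glued space is Hadamard if and only if $c_0(K_s,K_t)\le\cos(\pi/m_{st})$ for all of them.*
2. *The glued space of every family of translates $(K_s+a_s)$ is Hadamard if and only if $c_0(K_s^\ominus,K_t^\oplus)\le\cos(\pi/m_{st})$ for all these pairs.*
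3. *If the $K_s$ are subspaces, then their glued space is Hadamard if and only if that of $(K_s^\perp)$ is.*

*Proof.* Combine Theorem 3.1 with, respectively, the observation after Definition 1.1, Proposition 3.1, and Solmon's theorem that two closed subspaces and their orthogonal complements have the same Friedrichs angle [11, Theorem 16]. ∎

We next consider billiards. A *trajectory* from $p_0$ to $p_{n+1}$ with *itinerary* $s_1,\dots,s_n$ is a polygon $p_0,\dots,p_{n+1}$ in $X$ such that, for $1\le k\le n$, we have $p_k\in C_{s_k}$ and
$$d(p_{k-1},p_{k+1})<d(p_{k-1},p_k)+d(p_k,p_{k+1})=\min_{p\in C_{s_k}}\big(d(p_{k-1},p)+d(p,p_{k+1})\big).\tag{3.10}$$
For smooth convex obstacles in Euclidean space, this is the usual law of reflection at a nongrazing bounce. We do not require the segments to avoid the obstacles.

**Corollary 3.2 (billiards).** *Suppose that $\theta(C_s,C_t)\ge\pi/m_{st}$ whenever $s\neq t$ and $m_{st}<\infty$. Then the following hold.*

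1. *Every itinerary is a reduced word in $W$.*
2. *A trajectory is determined by its endpoints and the product of its itinerary in $W$.*
3. *If $W$ is finite, then a trajectory has at most as many bounces as $W$ has reflections, and at most $|W|$ trajectories join two given points.*

*Proof.* Draw $[p_k,p_{k+1}]$ in the chamber $u_k:=s_1\cdots s_k$. By (3.5) and (3.10), any two consecutive segments have positive length and form a geodesic of $\mathcal U$. By Theorem 3.1 and Fact 2.1(5), the whole trace is the unique geodesic from $[1,p_0]$ to $[u_n,p_{n+1}]$. This proves (2).

If the itinerary is not reduced, then $t_k=t_l=:r$ for some $k<l$. The reflection $r$ fixes $[u_k,p_k]$ and $[u_l,p_l]$, and hence the geodesic between them. In particular, $[u_k,p_{k+1}]=[u_{k-1},p_{k+1}]$. The distance from $[u_{k-1},p_{k-1}]$ to this point is then $d(p_{k-1},p_{k+1})$, contrary to (3.5) and (3.10). This proves (1).

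Finally, (3) follows from (1), (2) and Fact 2.4(5). ∎

**Example 3.1 (hard balls).** Consider $n$ balls in $\mathbb R^\nu$ with equal masses and arbitrary radii $r_i$, whose collisions are elastic, binary, nongrazing and at distinct times. Their motion is a trajectory in $(\mathbb R^\nu)^n$ among the convex sets
$$C_{ij}:=\{x\mid\|x_i-x_j\|\le r_i+r_j\}.$$
The set $C_{ij}$ is invariant under translation by $K_{ij}:=\{x\mid x_i=x_j\}$. Moreover, $c_0(K_{ij}^\perp,K_{kl}^\perp)$ equals $1/2$ if the two pairs share one index, and $0$ if they are disjoint.

By Proposition 3.1 and Corollary 3.2, the collision sequence is a reduced word in the Coxeter group with one generator for each pair, where $m=3$ for overlapping pairs and $m=2$ for disjoint pairs. If only balls with consecutive labels collide, then the letters lie in a copy of the symmetric group on $n$ symbols. Such a motion has at most $n(n-1)/2$ collisions, in every dimension $\nu$.

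For $\nu=1$ this bound is classical, and we recall that L. Chen extended it to certain unequal masses using the numbers game. For restrictions on the collision sequences of three balls, see [19].

Theorem 3.1 also gives a proof of Fact 1.2 that involves no link condition.

**Corollary 3.3 (Moussong).** *The group $W$ acts properly and cocompactly on a Hadamard space whose chambers are copies of one product of Euclidean simplices.*

*Proof.* Let $J\subseteq S$ be minimal such that $W_J$ is infinite. Let $A$ be the $J\times J$ matrix with zero diagonal and off-diagonal entries $\cos(\pi/m_{st})$. By minimality, $A$ is irreducible. By Fact 2.4(5), its Perron eigenvalue $\lambda$ is at least $1$. Hence $\mathrm{Id}-A/\lambda$ is the Gram matrix of unit vectors $(n_s)_{s\in J}$ that span $\mathbb R^{|J|-1}$ and satisfy a linear relation with positive coefficients. The set
$$\Delta_J:=\{x\mid\langle n_s,x\rangle\le1\text{ for all }s\in J\}$$
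is therefore a simplex, and its facets $F_{J,s}$ have no common point.

Since $\langle n_s,n_t\rangle\le0$ for $s\ne t$, the distance from $x\in\Delta_J$ to $F_{J,t}$ is $e:=1-\langle n_t,x\rangle$. Suppose that $x\in F_{J,s}$ and $m_{st}<\infty$, and set $g:=-\langle n_s,n_t\rangle\le\cos(\pi/m_{st})$. The point $x+e(n_t+gn_s)/(1-g^2)$ lies in $F_{J,s}\cap F_{J,t}$, at distance $e/\sqrt{1-g^2}$ from $x$. Thus $\theta(F_{J,s},F_{J,t})\ge\pi/m_{st}$.

For $s\notin J$, put $F_{J,s}:=\Delta_J$. Nested sets have angle $\pi/2$, so the whole family $(F_{J,s})_{s\in S}$ satisfies condition (i) of Theorem 3.1.

Now set $X:=\prod_J\Delta_J$ and $C_s:=\prod_JF_{J,s}$, where an empty product is a point. Squared distances add, so (i) persists, and $\mathcal U$ is a Hadamard space. The action is cocompact because $X$ is compact.

For $x\in X$, the set $I:=\{s\mid x\in C_s\}$ contains no $J$ as above, so $W_I$ is finite. By (1.1), each $w\notin W_I$ moves $[1,x]$ by at least $\min_{s\notin I}d_{C_s}(x)>0$. Hence the action is proper. ∎

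## 4. Negative results

We first show that Definition 1.1 cannot be replaced by the angle of Deutsch and Hundal.

**Example 4.1.** In $\mathbb R^3$, set
$$K:=\Big\{x\ \Big|\ x_3\ge\sqrt{x_1^2+x_2^2}\Big\},\qquad M:=\{x\mid x_1=x_3\},\qquad n:=(-1,0,1).$$
Then $K\cap M=\mathbb R_+(1,0,1)$, and $K\cap(K\cap M)^\ominus=\mathbb R_+n$ is orthogonal to $M$. The Deutsch–Hundal angle between $K$ and $M$ is therefore $\pi/2$.

On the other hand, for $\varepsilon>0$ the point $(1,\varepsilon,1)\in M$ has distance $\varepsilon$ from $K\cap M$ and at most $\varepsilon^2/2$ from $K$. Thus $\theta(K,M)=0$.

Finally, $K^\oplus=K$ and $M^\perp=\mathbb Rn$. The projector onto either of these two sets maps the other into their intersection $\mathbb R_+n$. Hence $\theta(K^\oplus,M^\perp)=\pi/2$.

**Remark 4.1 (the choice of angle matters).** By Theorem 3.1, gluing along $(K,M)$ fails to give a Hadamard space for every finite dihedral group, although the Deutsch–Hundal angle is a right angle. Gluing along $(K^\oplus,M^\perp)$ succeeds for every dihedral group. So Corollary 3.1(3), like Solmon's theorem, does not extend to cones.

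**Example 4.2 (both billiard bounds are attained).** Let $W$ be finite, realized as a Euclidean reflection group with unit simple roots $\alpha_s$, and set $C_s:=\{x\mid\langle\alpha_s,x\rangle\le0\}$. The angle condition holds by Proposition 3.1.

Take generic points $x,y$ in the open fundamental chamber. For each $w\in W$, folding the segment $[x,wy]$ into that chamber gives a trajectory from $x$ to $y$ with product $w$ and $\ell(w)$ bounces. Each bounce lies on exactly one wall, so these $|W|$ trajectories are distinct. Hence both bounds in Corollary 3.2(3) are attained for every finite $W$.

**Remark 4.2 (finiteness of $W$ is needed).** If $W$ is infinite, take $X=\Delta_J$ and $C_s=F_{J,s}$ from the proof of Corollary 3.3. The angle condition holds, yet a generic billiard orbit in this simplex bounces forever. So the angle condition for $W$ implies a uniform bound on the number of bounces if and only if $W$ is finite.

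**Remark 4.3 (the angles cannot be lowered slightly).** If $k$ convex sets have pairwise angles $\pi/2$, then Corollary 3.2 with $W=(\mathbb Z/2)^k$ allows at most $k$ bounces. In contrast, Burago and Ivanov [9] construct polyhedral cones with $k$ faces, all dihedral angles arbitrarily close to $\pi/2$, and trajectories with exponentially many bounces.

Our proof uses the uniqueness of geodesics of every length, which fails in positive curvature. This suggests a question.

**Question 4.1.** Does Theorem 3.1 have an analogue for complete CAT(1) spaces, with a spherical version of the angle $\theta$?
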